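# A Short Proof of Quadratic Growth for the Regularized Augmented Primal-Dual Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the regularity result of Jarre and Rendl for the augmented primal-dual function ("apd-function") of a semidefinite program. For strictly feasible primal and dual programs with a unique and strictly complementary solution, the regularized apd-function has a strongly semismooth gradient and uniformly positive curvature along all directions through the solution. The curvature bound follows from one homogeneous minorant and uses no sensitivity theorem. It makes the generalized Hessian positive definite in the directional sense, as in the original proof. An example shows that Clarke's generalized Hessian may nevertheless contain singular elements. Under the same assumptions it contains none if the regularizing term $\|XS-SX\|_F^2$ is replaced with $\|XS\|_F^2$.

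**Key words.** Semidefinite program, augmented primal-dual function, quadratic growth, generalized Hessian.

## 1 Introduction

We present a short proof of the main theoretical result of Jarre and Rendl [9, Lemma 1]. Their method solves a semidefinite program by minimizing, over an affine set of primal-dual pairs $(X,S)$, a function $\Psi$ made up of half the squared distance to the primal-dual cone and the term $\|XS-SX\|_F^2$. Assuming strict feasibility, uniqueness and strict complementarity, the result says that $\nabla\Psi$ is strongly semismooth and that the generalized Hessian of $\Psi$ at the solution is positive definite.

The second assertion has two readings. The proof in [9] understands it as positive curvature along every direction through the solution, with a constant independent of the direction. This is what we prove in Theorem 1, with no additional assumption. One could also ask that *every* element of Clarke's generalized Hessian be positive definite. That statement is false, and Section 4 gives a $3\times 3$ counterexample. There we also show that it holds for all elements in the relative interior, and that it holds for all elements when the regularizer is $\|XS\|_F^2$, as in the computations of [9].

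The proof in [9] starts from a theorem of Freund and Jarre [8] on the nonsingularity of the linearized optimality conditions. It then distinguishes cases by the sizes of the blocks of a direction, and uses eigenvalue interlacing and a chain of matched tolerances. We need none of these. We bound $\Psi$ from below, up to third order, by a continuous function $q$ that is positively homogeneous of degree two. It remains to see that $q$ vanishes only at the origin, which takes three short steps and no estimates. For semismoothness, [9] quotes a theorem of Sun and Sun [12]. We use the same theorem, and Section 5 contains a proof for readers who want one.

The three steps are not new individually. The first two appear in quantitative form in [9]. The last two are the classical arguments of Alizadeh, Haeberly and Overton [1, 2] that link uniqueness, nondegeneracy and nonsingularity; for the last one see also [6, Lemma 2]. Our contribution is to apply them once, directly to $q$, where they replace both the nonsingularity theorem and the estimates built on it. The apd-approach was developed further by Schmallowsky [11], by Davi [4], and by Davi and Jarre [5], who establish regularity for doubly nonnegative programs. Our comparison is with the preprint version of [9]. We have not examined the proofs in its journal version or in [4, 5, 11], and we claim no priority for the observations in Section 4.

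## 2 The regularized apd-function

Let $\mathcal S^l$ be the space of real symmetric $l\times l$ matrices. We write $M\bullet N=\operatorname{trace}(M^TN)$ and use the Frobenius norm $\|\cdot\|$, also for pairs of matrices. The scalar product of pairs is $\langle\cdot,\cdot\rangle$. Given a linear subspace $\mathcal L\subset\mathcal S^l$ and $B,C\in\mathcal S^l$, consider the dual pair

$$(P)\qquad \text{minimize } C\bullet X \ \mid\ X\in\mathcal L+B,\quad X\succeq0,$$

$$(D)\qquad \text{minimize } B\bullet S \ \mid\ S\in\mathcal L^\perp+C,\quad S\succeq0.$$

**Assumption 1** *Both programs are strictly feasible, their optimal solutions $X^{opt}$ and $S^{opt}$ are unique, and $X^{opt}+S^{opt}\succ0$.*

Put $Z^{opt}:=(X^{opt},S^{opt})$ and

$$\boldsymbol A:=\{(X,S)\in(\mathcal L+B)\times(\mathcal L^\perp+C)\mid C\bullet X+B\bullet S=B\bullet C\},$$

$$\boldsymbol C:=\{(X,S)\mid X\succeq0,\ S\succeq0\}.$$

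Strong duality and uniqueness give $\boldsymbol A\cap\boldsymbol C=\{Z^{opt}\}$ and $X^{opt}S^{opt}=0$. Since $B-X^{opt}\in\mathcal L$ and $C-S^{opt}\in\mathcal L^\perp$, we have $\boldsymbol A=Z^{opt}+\boldsymbol L$ with

$$\boldsymbol L=\{(H,K)\in\mathcal L\times\mathcal L^\perp\mid S^{opt}\bullet H+X^{opt}\bullet K=0\}.\tag{1}$$

Let $\delta(M)$ be the distance of a symmetric matrix $M$ from the semidefinite cone of the same order. For $Z=(X,S)$ set

$$\phi(Z):=\tfrac12\delta(X)^2+\tfrac12\delta(S)^2,\qquad \hat f(Z):=\|XS-SX\|^2 .$$

The regularized apd-function $\Psi$ is the restriction of $\phi+\hat f$ to $\boldsymbol A$. All its derivatives are taken within $\boldsymbol A$. Denoting orthogonal projections by $\Pi$, the usual formula for the gradient of a squared distance gives

$$\nabla\Psi(Z)=\Pi_{\boldsymbol L}\big(Z-\Pi_{\boldsymbol C}(Z)+\nabla\hat f(Z)\big).\tag{2}$$

For a locally Lipschitz map $F$, Clarke's Jacobian $\partial F(x)$ is the convex hull of all limits of derivatives $F'(x^j)$ with $x^j\to x$. The map $\partial F$ is locally bounded and has a closed graph [3, Section 2.6]. Clarke's generalized Hessian is $\partial^2\Psi:=\partial(\nabla\Psi)$.

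The map $F$ is *strongly semismooth* at $x$ if all directional derivatives $F'(x;h)$ exist and, as $h\to0$,

$$F(x+h)-F(x)-Vh=O(\|h\|^2)\qquad\text{uniformly for }V\in\partial F(x+h).\tag{3}$$

Polynomial maps have this property, and sums and compositions inherit it [7, Section 7.4]. The projection onto the semidefinite cone is strongly semismooth at every point; see [12] or Section 5.

## 3 Proving quadratic growth

**Theorem 1** *Under Assumption 1, the gradient of $\Psi$ is strongly semismooth on $\boldsymbol A$, and there is a $\rho>0$ such that*

$$\Psi(Z^{opt}+D)\ge\rho\|D\|^2\qquad\text{for all sufficiently small }D\in\boldsymbol L.\tag{4}$$

*Moreover, the generalized Hessian at $Z^{opt}$ is positive definite in the directional sense:*

$$\langle D,(\nabla\Psi)'(Z^{opt};D)\rangle\ge2\rho\|D\|^2\qquad\text{for all }D\in\boldsymbol L.\tag{5}$$

**Proof.** Strong semismoothness follows from (2) and the facts just stated.

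The matrices $X^{opt}$ and $S^{opt}$ commute. After an orthogonal change of basis, which affects neither $\phi$ nor $\hat f$, strict complementarity allows us to write

$$X^{opt}=\begin{pmatrix}\Lambda&0\\0&0\end{pmatrix},\qquad S^{opt}=\begin{pmatrix}0&0\\0&\Sigma\end{pmatrix},\qquad \Lambda\succ0,\quad\Sigma\succ0 .$$

Partition $H$ and $K$ in $D=(H,K)\in\boldsymbol L$ in the same way, omitting empty blocks, and define

$$q(D):=\tfrac12\delta(H_{22})^2+\tfrac12\delta(K_{11})^2+2\|\Lambda K_{12}+H_{12}\Sigma\|^2 .$$

Let $(X,S)=Z^{opt}+D$. Principal submatrices of semidefinite matrices are semidefinite, so $\delta(X)\ge\delta(H_{22})$ and $\delta(S)\ge\delta(K_{11})$. The upper right block of the skew-symmetric matrix $XS-SX$ is $\Lambda K_{12}+H_{12}\Sigma+O(\|D\|^2)$. Hence

$$\Psi(Z^{opt}+D)\ge q(D)-O(\|D\|^3).\tag{6}$$

We claim that

$$D\in\boldsymbol L\ \text{ and }\ q(D)=0\qquad\text{imply}\qquad D=0.\tag{7}$$

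Indeed, $q(D)=0$ means that $H_{22}\succeq0$, $K_{11}\succeq0$ and $H_{12}=-\Lambda K_{12}\Sigma^{-1}$.

1. By (1), $\Sigma\bullet H_{22}+\Lambda\bullet K_{11}=0$. As $\Lambda,\Sigma\succ0$, this forces $H_{22}=0$ and $K_{11}=0$.

2. By (1) and Step 1,
$$0=H\bullet K=2H_{12}\bullet K_{12}=-2\|\Lambda^{1/2}K_{12}\Sigma^{-1/2}\|^2 .$$
Thus $K_{12}=0$ and $H_{12}=0$.

3. Only $H_{11}$ and $K_{22}$ remain. For small $t>0$ we have $\Lambda+tH_{11}\succ0$ and $\Sigma+tK_{22}\succ0$. Therefore $Z^{opt}+tD\in\boldsymbol A\cap\boldsymbol C=\{Z^{opt}\}$, and $D=0$.

By (7), the continuous function $q$ has a positive lower bound $2\rho$ on the unit sphere of $\boldsymbol L$. Since $q(tD)=t^2q(D)$ for $t\ge0$, we get $q(D)\ge2\rho\|D\|^2$ on $\boldsymbol L$, and (6) yields (4).

Finally, $\Psi$ and $\nabla\Psi$ vanish at the minimizer $Z^{opt}$, so that for $t\downarrow0$

$$\Psi(Z^{opt}+tD)=\int_0^t\langle D,\nabla\Psi(Z^{opt}+sD)\rangle\,ds=\frac{t^2}{2}\langle D,(\nabla\Psi)'(Z^{opt};D)\rangle+o(t^2).$$

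Thus (4) implies (5). □

## 4 Application to Newton's method

The convergence theorem of Qi and Sun [10, Theorem 3.2] reads as follows. If a locally Lipschitz map $F$ is strongly semismooth at a zero $x^*$ and all elements of $\partial F(x^*)$ are nonsingular, then the iteration $x^+=x-V^{-1}F(x)$ with $V\in\partial F(x)$ is well defined near $x^*$ and converges locally quadratically to $x^*$. For $F=\nabla\Psi$, Assumption 1 does not guarantee this nonsingularity.

**Simple example:** Let $l=3$ and $C=\operatorname{diag}(0,1,1)$, and minimize $C\bullet X$ subject to $\operatorname{trace}X=1$ and $X\succeq0$. The dual program maximizes $y$ subject to $S=C-yI\succeq0$. The points $X=I/3$ and $y=-1$ are strictly feasible. The unique solutions are $X^{opt}=\operatorname{diag}(1,0,0)$ and $S^{opt}=C$, so Assumption 1 holds.

For $|s|<t<1/2$ consider the points

$$Z(t,s):=\big(\operatorname{diag}(1-2t,\ t+s,\ t-s),\ C-2tI\big)\in\boldsymbol A .$$

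Both components are nonsingular, so $\Psi$ is smooth near $Z(t,s)$. They commute, so $\nabla\hat f(Z(t,s))=0$. By (2),

$$\nabla\Psi(Z(t,s))=\Pi_{\boldsymbol L}\big(0,\ \operatorname{diag}(-2t,0,0)\big),$$

which does not depend on $s$. Hence $\nabla^2\Psi(Z(t,0))D=0$ for $D=(\operatorname{diag}(0,1,-1),0)\in\boldsymbol L$. The Newton matrix is therefore singular at points arbitrarily close to $Z^{opt}$. Any cluster point of these Hessians as $t\downarrow0$ is a singular element of $\partial^2\Psi(Z^{opt})$.

The following statements about Clarke's generalized Hessian do hold.

**Corollary 1** *Let Assumption 1 be satisfied.*

*(a) All elements of $\partial^2\Psi(Z^{opt})$ are positive semidefinite, and all elements of its relative interior are positive definite.*

*(b) Let $\Psi_1$ be the restriction of $\phi(Z)+\|XS\|^2$ to $\boldsymbol A$. Then $\nabla\Psi_1$ is strongly semismooth, and every element of $\partial^2\Psi_1(Z^{opt})$ is positive definite.*

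By (b) and the theorem of Qi and Sun, Newton's method for $\Psi_1$ is locally quadratically convergent.

**Proof.** Each of $\Psi$ and $\Psi_1$ is the sum of the convex function $\phi|_{\boldsymbol A}$ and a polynomial minimized at $Z^{opt}$. Every element of either generalized Hessian at $Z^{opt}$ is therefore the sum of a positive semidefinite operator and the Hessian of that polynomial, which is positive semidefinite as well.

(a) Fix $0\ne D\in\boldsymbol L$. Choose $W_t\in\partial^2\Psi(Z^{opt}+tD)$, and let $W\in\partial^2\Psi(Z^{opt})$ be a cluster point as $t\downarrow0$. By (3), $WD=(\nabla\Psi)'(Z^{opt};D)$, so $\langle D,WD\rangle>0$ by (5). Any $V$ in the relative interior can be written as $\theta W+(1-\theta)W'$ with $0<\theta<1$ and $W'\in\partial^2\Psi(Z^{opt})$. Hence $\langle D,VD\rangle>0$.

(b) Semismoothness follows as for $\Psi$. The second derivative of $\|XS\|^2$ at $Z^{opt}$ along $D=(H,K)\in\boldsymbol L$ is twice the squared norm of

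$$X^{opt}K+HS^{opt}=\begin{pmatrix}\Lambda K_{11}&\Lambda K_{12}+H_{12}\Sigma\\0&H_{22}\Sigma\end{pmatrix}.$$

If this matrix vanishes, then $q(D)=0$, and $D=0$ by (7). □

## 5 Semismoothness of the projection

The projection of $X$ onto the semidefinite cone is $\frac12(X+|X|)$, where $|X|=(X^2)^{1/2}$. The theorem of Sun and Sun used above thus amounts to the following remark. The idea of differentiating $|Y|^2=Y^2$ at nonsingular matrices is taken from [12].

**Remark 1** *The map $F(X)=|X|$ is strongly semismooth at every $X\in\mathcal S^l$.*

**Proof.** The map $F$ is Lipschitz because the projection is, and it is smooth at nonsingular matrices. It is not differentiable at a singular matrix $Y$, since $Yv=0$ implies $|Y+tvv^T|=|Y|+|t|vv^T$. By passing to limits and convex combinations, it suffices to prove (3) for nonsingular $Y=X+H$ and $V=F'(Y)$, with a constant depending only on $X$.

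Use an orthonormal basis in which $Y=\operatorname{diag}(\mu_1,\dots,\mu_l)$. Differentiating $|Y|^2=Y^2$ gives

$$(VH)_{ij}=\omega_{ij}H_{ij},\qquad \omega_{ij}:=\frac{\mu_i+\mu_j}{|\mu_i|+|\mu_j|}\in[-1,1].$$

Put $E:=|Y|-|X|=O(\|H\|)$. The remainder $R:=E-VH$ has two representations,

$$R_{ij}=\frac{(E^2-H^2)_{ij}}{|\mu_i|+|\mu_j|}\qquad\text{and}\qquad R_{ij}=\omega_{ij}X_{ij}-|X|_{ij}.\tag{8}$$

The first follows by expanding $(|Y|-E)^2=(Y-H)^2$, and the second from $VY=|Y|$.

By Weyl's inequality there is a $\gamma>0$, depending only on $X$, such that for small $H$ each $\mu_i$ satisfies $|\mu_i|\ge\gamma$ or $|\mu_i|\le\|H\|$. If $|\mu_i|\ge\gamma$ or $|\mu_j|\ge\gamma$, the first formula in (8) gives $R_{ij}=O(\|H\|^2)$. Otherwise columns $i$ and $j$ of $X=Y-H$ have norm at most $2\|H\|$. With the pseudoinverse $X^\dagger$ we have $X=XX^\dagger X$ and $|X|=X|X^\dagger|X$, so the second formula gives $|R_{ij}|\le8\|X^\dagger\|\,\|H\|^2$. This proves (3).

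For directional differentiability, fix $H$ and let $g(t):=(F(X+tH)-F(X))/t$, which is locally Lipschitz for $t>0$. For almost all $t$, the derivative of $t\mapsto F(X+tH)$ lies in $\partial F(X+tH)H$ [3, Section 2.6]. By (3), $g'$ is therefore essentially bounded for small $t>0$, and $g(t)$ has a limit as $t\downarrow0$. □

## 6 Concluding remarks

Under Assumption 1, quadratic growth of the regularized apd-function reduces to the implication (7). The zero duality gap removes two diagonal blocks of a direction with $q(D)=0$. The orthogonality of $\mathcal L$ and $\mathcal L^\perp$ removes the off-diagonal blocks, and uniqueness removes the rest. The same implication yields local quadratic convergence of Newton's method for the regularizer $\|XS\|^2$. For the commutator, Newton's matrix can be singular arbitrarily close to the solution. This adds a theoretical reason to the numerical preference for $\|XS\|^2$ reported in [9].
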